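# The cost of replacing the central path by an AET function in $P_*(\kappa)$-weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how far an algebraic equivalent transformation (AET) can replace the central path of a $P_*(\kappa)$-weighted linear complementarity problem with weight $\omega>0$. Let $N=(1+4\kappa)e^T\omega/\min\omega$, and let the strictly feasible initial point satisfy $x_0s_0=R\omega$, $R\ge2$. We construct an AET function whose full Newton steps, aimed directly at $\omega$, enter the region of quadratic convergence in $O(N\log R)$ iterations. We prove a matching lower bound when $N$ is large, $R$ exceeds a constant multiple of $N^4$, and about $\log_2R$ or more weights are within a factor two of the smallest. It allows arbitrary damping, affine-scaling predictor steps, and all functions $\varphi$ with $\varphi(t^2)$ convex and a bounded first AET constant. Under the same assumptions, the corrector-predictor directions of Chi, Yang and Chen need $\Omega(N\log R)$ iterations even with a moving target, once the update parameter exceeds a constant multiple of $1/\sqrt N$.

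## 1 Introduction and Motivation

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\in\mathbb R^n_{++}$, the Weighted Linear Complementarity Problem (WLCP) asks for vectors $x,s$ with

$$xs=\omega,\qquad s=Mx+q,\qquad x,s\ge0. \tag{1}$$

Vector operations are componentwise, and $e$ is the all-one vector. Problem (1) is a $P_*(\kappa)$-WLCP if $M$ is a $P_*(\kappa)$-matrix [7], that is,

$$x^TMx\ge-4\kappa\sum_i\max\{x_i(Mx)_i,0\}\qquad\text{for all }x\in\mathbb R^n.$$

Potra [12, 13] developed interior-point algorithms (IPAs) for WLCPs. Many later IPAs use Darvay's AET technique [3], which transforms the centrality equation by a function $\varphi$ before applying Newton's method. Illés, Rigó and Török [5] analyzed a class of such functions, and Lee and Yun [8] extended that analysis to infeasible methods. Using $\varphi(t)=t^2+\sqrt t$, Chi, Yang and Chen [2] proposed a corrector-predictor IPA for starting points with $x_0s_0\ge\omega$. Their bound is $O((2+\kappa')\sqrt n)$ times a logarithmic accuracy factor, where

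$$1+4\kappa'=(1+4\kappa)\frac{\max x_0s_0}{\min\omega}.$$

Two features of [2] suggest an improvement. Since $\omega>0$, the equation $\varphi(xs/\omega)=\varphi(e)$ makes sense without any central path. Moreover, the term $t^2$ shortens the Newton step when $xs$ is far above $\omega$. One may therefore hope that a good AET function permits much faster target updates, or makes them unnecessary.

To state our results, put

$$\chi=1+4\kappa,\qquad P=\frac{e^T\omega}{\min\omega},\qquad N=\chi P.$$

We say that **condition $W(m)$** holds if $n\ge2m$ and at least $m$ weights are at most $2\min\omega$. For $\omega=e$, we have $P=n$, and the condition is just $n\ge2m$. Table 1 lists our bounds on the number of steps needed to reach $xs\le2\omega$ from $x_0s_0=R\omega$, $R\ge4$. All its lower bounds assume that $N$ exceeds an absolute constant. The condition AET(1) and its constant $c_1$ are recalled in Section 2.

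| Target | Function and step lengths | Further assumptions | Bound | Result |
|---|---|---|---|---|
| fixed | new function, full steps | none | $O(N\log(1+\sqrt{R/P}))$ | Theorem 1 |
| fixed | AET(1), $\varphi(t^2)$ convex, any damping | $R\ge((1+c_1)N)^4$, $W(\lceil\frac12\log_2R\rceil)$ | $\Omega(N\log R)$ | Theorem 2 |
| moving, $\theta=c_0/(\chi\sqrt P)$ | $t^2+\sqrt t$, full correctors | none | $O(\chi\sqrt P\log R)$ | Theorem 3(a) |
| moving, $\theta\ge C/\sqrt N$ | $t^2+\sqrt t$, any damping | $R\ge(6N)^4$, $W(\lceil\frac12\log_2R\rceil)$ | $\Omega(N\log R)$ | Theorem 3(b) |
| fixed | AET(1), full steps feasible for all problems and starts $r\omega$, $1\le r\le R$ | $c_1$ bounded, $W(\lceil\frac12\log_2N\rceil)$ | $\Omega(N\log(1+\sqrt{R/N}))$ | Theorem 4 |

Table 1: Iteration bounds, where $\theta$ is the update parameter and $c_0,C$ are absolute constants

For monotone problems with equal weights, in the stated range of $R$, the best fixed-target method thus takes $\Theta(n\log R)$ steps. With a moving target, a constant-factor increase of $\theta$ raises the count from $O(\sqrt n\log R)$ to $\Omega(n\log R)$, whatever line search is used. Theorem 1 also covers every starting point allowed in [2], and turns the logarithmic factor of that paper into an additive doubly logarithmic term.

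The closest earlier upper bound for a method without centering is the $O(nL^2)$ bound of Monteiro, Adler and Resende [10] for primal-dual affine scaling, where $L$ is the input length. Theorem 3(a) is a standard short-step estimate [5, 6], included for comparison. The lower bounds in [1, 4, 14] do not exceed the $O(\sqrt n\log R)$ bound of path following, whereas ours do. Ma, Végh and Vladu [9] recently obtained a square-root dependence on $\kappa$ by following the central path. Theorem 2 shows that the fixed-target methods considered here cannot avoid a linear dependence.

Our example borders Murty's triangular matrix [11]. Its use of many identical coordinates is related to the redundant constraints of Deza, Nematollahi and Terlaky [4]. The main new step is to show that fast progress drives some products $x_js_j$ down, and that each such collapse exposes twice as many turns to the subsequent iterates.

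## 2 AET Functions for $P_*(\kappa)$-WLCP

### 2.1 Central Path of $P_*(\kappa)$-WLCP

Let $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$ and $(x_0,s_0)\in\mathcal F^0$. The central path of [2, 13] has the targets

$$\omega(\mu)=\mu x_0s_0+(1-\mu)\omega,\qquad0\le\mu\le1. \tag{2}$$

If $x_0s_0=R\omega$, then $\omega(\mu)=\sigma^2\omega$ with $\sigma^2=1+\mu(R-1)$. We always measure the products against the final weight, and write $v=\sqrt{xs/\omega}$.

### 2.2 Algebraic Equivalent Transformation Technique

Let $0\le\xi<1$, and let $\varphi:(\xi^2,\infty)\to\mathbb R$ be continuously differentiable with $\varphi'>0$. For $t>\xi$, define

$$\psi(t)=\varphi(t^2)-\varphi(1),\qquad G(t)=t-\frac{\psi(t)}{\psi'(t)}.$$

The usual scaled right-hand side of the Newton system is $p_v=2(G(v)-v)$. In this notation, the class of [5] is defined as follows.

**Definition 1** The function $\varphi$ belongs to the AET class if there are constants $c_1,c_2,c_3\ge0$ such that, for all $t>\xi$ with $t\ne1$,

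- AET(1): $|G(t)-t|\le c_1|1-t^2|$;
- AET(2): $|h(t)|\le c_2$;
- AET(3): $-c_3\le h(t)\le1$,

where $h(t)=1-(G(t)^2-1)/(t-G(t))^2$.

**Lemma 1** *We have $G(1)=1$ and $G(t)<t$ for $t>1$. Under AET(1), $G(t)\le1+c_1$ for $\xi<t<1$. If $\psi$ is convex on $[1,\infty)$, then $G$ is nondecreasing there.*

*Proof.* The first two assertions follow from the definitions. For $1\le t<t'$, convexity gives $\psi(t)\ge\psi'(t')(t-G(t'))$. Hence $t-G(t')\le\psi(t)/\psi'(t')\le\psi(t)/\psi'(t)=t-G(t)$. □

For $\varphi(t)=t^2+\sqrt t$, the function $\psi$ is convex, AET(1) holds with $\xi=0$ and $c_1=2$, and

$$G(t)=\frac{3t^4+2}{4t^3+1},\qquad\left|G(t)-\frac{3t}4\right|=\frac{|2-3t/4|}{4t^3+1}\le2,\qquad G(t)\ge\frac t2. \tag{3}$$

### 2.3 A Staircase AET Function

Fix $Q\ge\sqrt P$ and put $\eta=1/(8\chi Q\sqrt P)$, so that $\eta\le1/(8N)$. Define a grid by

$$b_0=1,\qquad\delta_j=\eta(b_j+Q),\qquad b_{j+1}=b_j+\delta_j,\qquad b'_{j+1}=b_j+\frac{\delta_j}2.$$

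Then $\delta_{j+1}=(1+\eta)\delta_j$. Let $G=1$ on $(0,b_1]$ and $G=b_{j-1}$ on $[b'_j,b_j]$ for $j\ge2$, and interpolate linearly in between. The flat parts of $G$ will erase the error made in the preceding Newton step. Checking the breakpoints gives

$$\frac{\delta_{j-1}}2\le t-G(t)\le\delta_{j-1}\qquad(b_{j-1}\le t\le b_j,\ j\ge2). \tag{4}$$

Set $\varphi_Q(t)=\psi(\sqrt t)$, where

$$\psi(t)=t-1\quad(0<t\le b_1),\qquad\psi(t)=\delta_0\exp\int_{b_1}^t\frac{dr}{r-G(r)}\quad(t\ge b_1).$$

**Lemma 2** *The function $\varphi_Q$ generates this map $G$. It belongs to the AET class with $\xi=0$, $c_1=1$ and $c_2=c_3=16/\eta^2$. Moreover, $\varphi_Q(t^2)$ is convex.*

*Proof.* Both formulas give $\psi(b_1)=\delta_0$ and $\psi'(b_1)=1$. Also, $\psi'>0$ and $\psi/\psi'=t-G$. For $t>b_1$ away from breakpoints, $\psi''=\psi G'/(t-G)^2\ge0$, which proves convexity.

Since $G(t)$ lies between $1$ and $t$, AET(1) holds with $c_1=1$. For $t\le b_1$, we have $h(t)=1$. For $t>b_1$, (4) gives $t-G(t)\ge\eta t/4$, so $1-16/\eta^2\le h(t)\le1$. □

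## 3 Corrector-Predictor Algorithms

### 3.1 Search Directions for $P_*(\kappa)$-WLCP

Every direction below solves

$$\Delta s=M\Delta x,\qquad\frac12\left(\frac{\Delta x}x+\frac{\Delta s}s\right)=\frac{g-v}v \tag{5}$$

for some vector $g$. This system has a unique solution [7].

The *corrector* toward $\sigma^2\omega$ has $g=\sigma G(v/\sigma)$, and is defined when $v>\sigma\xi e$. The *predictor* of [2] has $g=3v/4$, that is, $s\Delta x+x\Delta s=-xs/2$. A step of length $\alpha\in[0,1]$ moves to $(x,s)+\alpha(\Delta x,\Delta s)$, and is *full* if $\alpha=1$.

### 3.2 Fixed-Target and Moving-Target Algorithms

Both schemes start in $\mathcal F^0$. Their step lengths may be chosen in any way that keeps the iterates in $\mathcal F^0$, even with complete knowledge of the problem.

> **Algorithm 1. Fixed target**
>
> **repeat**
> choose the predictor, or the corrector toward $\omega$ for some function $\varphi$;
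> take a step of length $\alpha\in[0,1]$.

> **Algorithm 2. Moving target**
>
> **Input:** $x_0s_0=R\omega$, $\theta\in(0,\frac12]$, $\varphi(t)=t^2+\sqrt t$.
> **for** $k=0,1,\dots$, with $\mu_k=(1-2\theta)^k$, **do**
> take a corrector step toward $\omega(\mu_k)$ with a length in $[0,1]$;
> take a predictor step with a length in $[0,1]$.

Algorithm 2 uses the directions and the update of $\mu$ from [2], with targets given by (2); see Remark 1.

## 4 Analysis of the algorithms

### 4.1 The analysis of one step

Write $\bar\omega=\omega/\min\omega$. The first lemma is a weighted form of a standard estimate [7].

**Lemma 3** *Let $g>0$ and $z=\frac14v^2(\Delta x/x-\Delta s/s)^2$. Then*

$$\sum_i\bar\omega_iz_i\le\chi\sum_i\bar\omega_i(g_i-v_i)^2.$$

*If $z<g^2$, the full step is strictly feasible and gives $v_+^2=g^2-z$.*

*Proof.* By (5), $\Delta x\Delta s=\omega((g-v)^2-z)\le\omega(g-v)^2$. The $P_*(\kappa)$ inequality for $\Delta x$ gives the estimate. After a full step, the ratios of the new $x_i,s_i$ to the old ones are $(g_i\pm\sqrt{z_i})/v_i$, in some order. This proves the rest. □

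We give each step one unit of time and join consecutive iterates by segments. A time interval *meets* a step if they overlap in positive length. Along a step, $v_j$ is concave, being a geometric mean of positive affine functions. Its initial derivative with respect to $\alpha$ is $g_j-v_j$. Hence

$$v_j(\alpha)\le(1-\alpha)v_j+\alpha g_j. \tag{6}$$

Call a step *$\Gamma$-descending* if each $v_j$ is either nonincreasing on it or at most $\Gamma$ throughout it. Along such steps, $\max\{v_j,\Gamma\}$ is nonincreasing.

Predictor steps are $\Gamma$-descending for every $\Gamma$. Under AET(1), Lemma 1, concavity and (6) show that a corrector step toward $\sigma^2\omega$ is $\Gamma$-descending for every $\Gamma\ge(1+c_1)\sigma$.

### 4.2 A family of $P_*(\kappa)$-WLCPs

Assume $W(m)$. Number the $m$ smallest weights as $\omega_1\ge\dots\ge\omega_m$, and put $\omega_B=\sum_{i>m}\omega_i$. Then $\omega_1\le2\min\omega$ and $\omega_B\ge e^T\omega/2$.

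Write $\hat x=x/\sqrt\omega$ and $\hat s=s/\sqrt\omega$. Given $0<H\le\sqrt N/2$ and numbers $\beta_1,\dots,\beta_m$, define $M$ and $q$ by

$$\hat s_i=\hat x_i\quad(i>m),\qquad\hat s_j=\hat x_j+2\sum_{l<j}\hat x_l+2y_0-2\sum_{l\le j}\beta_l\quad(j\le m), \tag{7}$$

where $y_0=H\sum_{i>m}\omega_i\hat x_i/\omega_B$. For $1\le j\le m$, put $u_j=(\hat x_j-\hat s_j)/2$ and $y_j=(\hat x_j+\hat s_j)/2$. At strictly feasible points,

$$u_j=\beta_j-y_{j-1},\qquad y_j=\sqrt{u_j^2+v_j^2}. \tag{8}$$

These equations produce a strictly feasible point for every prescribed $v>0$.

**Lemma 4** *The matrix defined by (7) is a $P_*(\kappa)$-matrix.*

*Proof.* Take any $x$ and $s=Mx$, so that $u_j=-y_{j-1}$. The products with $i>m$ are nonnegative, with sum $\Sigma=\sum_{i>m}\omega_i\hat x_i^2$. The ordering of the weights and the Cauchy–Schwarz inequality give

$$\sum_{j\le m}x_js_j=\sum_{j\le m}\omega_j(y_j^2-y_{j-1}^2)\ge-\omega_1y_0^2\ge-\frac{\omega_1H^2}{\omega_B}\Sigma\ge-\chi\Sigma.$$

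Thus $x^TMx\ge-4\kappa\Sigma$, which proves the claim. □

If the $v_i$ with $i>m$ are initially equal, they remain equal. Denote their common value by $\zeta$. Then $y_0=H\zeta$, and (6) is an equality for $\zeta$.

### 4.3 The analysis of passages

A *passage of index $j$ and amplitude $a>0$* is a time interval with $u_j=0$ at one end and $|u_j|\ge a$ at the other. A *$j$-passage* is such an interval with $a=\beta_j/2$. Whenever passages are counted, their interiors are disjoint.

**Lemma 5** *If an interval meets $K$ steps and contains $J$ passages of one index, then $J\le3K$. The iterates cut these passages into at most $4K$ pieces.*

*Proof.* Since $u_j$ is affine on a step, a step contains at most two whole passages. At most $K-1$ passages have an iterate in their interior. Thus $J\le3K$, and the number of pieces is at most $J+K-1$. □

The next lemma shows that small products multiply the number of passages.

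**Lemma 6** *Let $i\le j$, and let $\beta_{l+1}=\beta_l/2>0$ for $i\le l<j$. Suppose that $v_l\le\beta_j/2$ for these $l$ throughout an $i$-passage. Then it contains at least $2^{j-i-1}$ $j$-passages.*

*Proof.* We may assume $i<j$. Put $\lambda=\beta_j/2$. Say that an interval has type $(l,d)$ if $u_l=0$ at one end and $|u_l|\ge\beta_l-d$ at the other.

Consider such an interval with $l<j$ and $d\le\beta_{l+1}$. By (8), $u_{l+1}\ge\beta_{l+1}-\lambda>0$ at the first of these ends, and $u_{l+1}\le-(\beta_{l+1}-d)\le0$ at the second. Cutting at a zero of $u_{l+1}$ gives intervals of types $(l+1,\lambda)$ and $(l+1,d)$.

The given passage has type $(i,\beta_{i+1})$, so it contains an interval of type $(i+1,\lambda)$. Each further round of cuts doubles the number of intervals. We obtain $2^{j-i-1}$ intervals of type $(j,\lambda)$, and these are $j$-passages. □

Conversely, traversing many passages in few steps makes a product small.

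**Lemma 7** *Let $\tau\ge12$ and $\ell\ge0$ be integers, and let $T=2^\tau$. Suppose that an interval meets $K\le2^{-20}T^2$ steps, all $\Gamma$-descending, and contains $J=2^\ell T/64$ passages of index $j$ and amplitude $a$. If $v_j\le2^\ell a$ at its beginning, then $v_j\le\max\{\Gamma,a/T\}$ at its end.*

*Proof.* Assume $v_j>\Gamma$ at the end. Then $v_j>\Gamma$ throughout the interval, so $v_j$ is nonincreasing there. Put $\gamma=\frac12\log(x_j/s_j)$, so that $u_j=v_j\sinh\gamma$. For times $t<t'$ in one step,

$$\frac{v_j(t')}{v_j(t)}\cosh\big(\gamma(t')-\gamma(t)\big)=\frac12\left(\frac{x_j(t')}{x_j(t)}+\frac{s_j(t')}{s_j(t)}\right)=1+(t'-t)\frac{\dot v_j(t)}{v_j(t)}\le1.$$

Since $\prod\cosh\Delta\gamma\ge1+\frac12\sum(\Delta\gamma)^2$, the value of $v_j$ is at least halved over any collection of pieces with $\sum(\Delta\gamma)^2\ge2$.

By Lemma 5, at least $J/2$ passages have at most $B=8K/J$ pieces. Call them short. Once $v_j\le2^ia$, the value of $\gamma$ changes by at least $\operatorname{arsinh}(2^{-i})$ across each passage. By the Cauchy–Schwarz inequality, a further $\lceil2B/\operatorname{arsinh}^2(2^{-i})\rceil$ short passages give $v_j\le2^{i-1}a$.

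We have $\operatorname{arsinh}(2^{-i})\ge0.88\cdot2^{-i}$ for $i\ge0$, and $\operatorname{arsinh}(2^{-i})\ge(1-i)\log2$ for $i<0$. Therefore

$$\sum_{i\le\ell}\frac1{\operatorname{arsinh}^2(2^{-i})}\le2\cdot4^\ell+2\le4^{\ell+1}.$$

So $8B4^\ell+\ell+\tau$ short passages suffice to reach $v_j\le a/T$. The assumption on $K$ gives $8B4^\ell\le J/4$, and $T\ge256\tau$ gives $\ell+\tau\le J/4$. Hence there are enough short passages. □

### 4.4 The analysis of the hard example

Let $\Gamma\ge1$, and assume

$$N\ge2^{42},\qquad R\ge(\Gamma N)^4,\qquad W(m)\text{ with }m=\lceil\tfrac12\log_2R\rceil. \tag{9}$$

Let $T=2^\tau$ be the largest power of two with $512T\le\sqrt N$. Then $\tau\ge12$ and $T>\sqrt N/1024$.

**Problem 1** Take (7) with $H=256T$ and $\beta_j=2^{-j}H\sqrt R$, and start from the point with $x_0s_0=R\omega$.

We use the formula for $\beta_j$ also when $j>m$. Put $S=\lfloor\frac18\log_2R\rfloor$ and $\zeta_i=4^{-i}\sqrt R$. From (9),

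$$S\ge\tau+9,\qquad2S+2\tau\le m,\qquad\beta_{2S+3\tau}\ge\frac{R^{1/4}}{T^2}\ge\Gamma,\qquad\zeta_{S+1}\ge\frac{\Gamma N}4. \tag{10}$$

Let $t_i$ be the first time at which $\zeta=\zeta_i$, and call $[t_i,t_{i+1}]$ *stage $i$*. Every run that reaches $xs\le2\omega$ first completes stages $1,\dots,S$. Stage $i$ is *regular* if, throughout it,

$$v_j\le256\zeta_i=\beta_{2i+\tau}\qquad(1\le j\le m).$$

**Lemma 8** *Let $1\le i\le S$ and $j_i=2i+\tau-1$. If stage $i$ is regular, it contains $T/8$ $j_i$-passages. In particular, it meets at least $T/24$ steps.*

*Proof.* Put $k=2i$ and $\lambda=\beta_{k+\tau}$. At time $t_i$, we have $y_0=\beta_k$. Define $\bar y_0=\beta_k$ and $\bar y_l=|\beta_l-\bar y_{l-1}|$, so that $\bar y_l=\beta_l-\beta_k$ for $1\le l\le k$. By (8),

$$|y_l-\bar y_l|\le|y_{l-1}-\bar y_{l-1}|+\Big(\sqrt{\bar y_l^2+\lambda^2}-\bar y_l\Big).$$

The bracket is at most $\lambda^2/\beta_l$ for $l<k$, and equals $\lambda$ for $l=k$. Thus $y_k\le\lambda^2/\beta_k+\lambda<\beta_{k+1}$, and $u_{k+1}(t_i)>0$.

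At time $t_{i+1}$, we have $y_0=\beta_{k+2}$. Induction using $y_l\ge|u_l|$ gives $y_l\ge\beta_l-\beta_{k+2}$ for $1\le l\le k$. Hence $u_{k+1}(t_{i+1})\le-\beta_{k+1}/2$.

The stage therefore contains a $(k+1)$-passage. Since $\lambda=\beta_{j_i}/2$, Lemma 6 gives $2^{\tau-3}$ $j_i$-passages. The last assertion follows from Lemma 5. □

We now alternate Lemmas 6 and 7 to raise the average cost of a stage from order $T$ to order $T^2$.

**Proposition 1** *Assume (9). Suppose that the stages with $S/4<i\le S$ are regular, and that all steps meeting them are $\Gamma$-descending. Then these stages meet at least $cN\log R$ steps, where $c>0$ is an absolute constant.*

*Proof.* We consider only these stages, whose number is $S'\ge3S/4$. Call a stage *fast* if it meets at most $2^{-20}T^2$ steps.

Call an index $j$ *sharp* at a given time if $\max\{v_j,\Gamma\}\le\beta_j/(2T)$. A sharp index stays sharp. During stage $i$, define the *lead* as the largest $\ell\in\{0,\dots,\tau\}$ such that $j_i,\dots,j_i+\ell-1$ are all sharp. The lead cannot decrease within a stage. It drops by at most two when the next stage begins, because $j_{i+1}=j_i+2$.

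We claim that the lead grows by at least four in a fast stage. Divide the passages from Lemma 8 into four consecutive groups of $T/32$. Let $\ell$ be the lead at the beginning of a group, and put $j=j_i+\ell$. By (10), $j\le m$. For $j_i\le l<j$, sharpness gives

$$v_l\le\frac{\beta_{j_i}}{2T}\le\frac{\beta_j}2.$$

By Lemma 6, the group contains $2^\ell T/64$ $j$-passages.

If $\ell=\tau$, Lemma 5 shows that the stage meets at least $T^2/192$ steps, so it is not fast. Hence $\ell<\tau$. Regularity gives $v_j\le2^\ell\beta_j/2$, and (10) gives $\Gamma\le\beta_j/(2T)$. By Lemma 7, the index $j$ is sharp at the end of the group. Each group thus increases the lead, which proves the claim.

If $F$ stages are fast, it follows that $4F-2S'\le\tau\le S$. The number of other stages is therefore

$$S'-F\ge\frac{S'}2-\frac S4\ge\frac S8.$$

By Lemma 8, no stage is contained in one step, so each step meets at most two stages. The number of steps is at least $2^{-24}ST^2\ge cN\log R$. □

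## 5 Iteration bounds of the algorithms

We begin with the upper bound for a fixed target.

**Theorem 1** *Consider a $P_*(\kappa)$-WLCP with $(x_0,s_0)\in\mathcal F^0$. Let $R\ge1$, $Q\ge\sqrt P$ and $0<\varepsilon\le\frac12\min\omega$. Suppose that either*

*(a) $x_0s_0=R\omega$, or*

*(b) $\omega\le x_0s_0\le R\omega$ and $R\le Q^2$.*

*Then the full corrector steps toward $\omega$ generated by $\varphi_Q$ are strictly feasible. They give $\|xs-\omega\|\le\varepsilon$ within*

$$\left\lceil9\chi Q\sqrt P\,\log\Big(1+\frac{\sqrt R}Q\Big)\right\rceil+\left\lceil\log_2\log_2\frac{\min\omega}\varepsilon\right\rceil \tag{11}$$

*steps.*

*Proof.* Let $J$ be the least index with $b_J\ge\sqrt R$. Since $b_j+Q=(1+Q)(1+\eta)^j$ and $1/\log(1+\eta)\le1+1/\eta$, the first term of (11) is at least $J$.

Label the first $J$ steps by $j=J,\dots,1$. As long as the steps are feasible, $v_+\le G(v)$, so $v\le b_je$ before step $j$. Put $D=\sum_i\bar\omega_i\max\{1-v_i^2,0\}$, which is initially zero. Lemma 3, (4) and $\bar\omega\ge e$ give

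$$\sum_i\bar\omega_iz_i\le N\delta_{j-1}^2+\chi D^2. \tag{12}$$

First consider the steps with $j\ge3$ and $b_{j-2}\ge Q$. They occur only in case (a). We show that $v\ge b'_{j-1}e$ before each of them, which is true initially. This inequality implies $D=0$ and $G(v)\ge b_{j-2}e$. Since $\delta_{j-2}\le2\eta b_{j-2}$,

$$z_i\le N(1+\eta)^3\delta_{j-3}\delta_{j-2}\le\frac12\delta_{j-3}b_{j-2}\le b_{j-2}^2-(b'_{j-2})^2.$$

Thus the step is feasible and $v_+\ge b'_{j-2}e>e$, which continues the induction.

For the rest of the first $J$ steps,

$$\delta_{j-1}\le2\eta(1+\eta)Q\le\frac1{2\chi\sqrt P}.$$

If $D\le1/(2\chi)$, the right-hand side of (12) is then at most $1/(2\chi)$. As $G\ge1$, the step is feasible and $D_+\le1/(2\chi)$.

After $J$ steps, we have $v\le e$, and this persists. Lemma 3 now gives feasibility and $D_+\le\chi D^2$. After $k$ further steps, $D\le2^{-2^k}$. Finally, $\|xs-\omega\|\le D\min\omega$. □

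In case (a), the choice $Q=\sqrt P$ gives the first row of Table 1, with a function that does not depend on $R$.

For an arbitrary start with $x_0s_0\ge\omega$, take $R=\max(x_0s_0/\omega)$ and $Q=\max\{\sqrt P,\sqrt R\}$. Both $R$ and $P/n$ are at most $\max x_0s_0/\min\omega$. The first term of (11) is then at most

$$\lceil9\chi\sqrt{PR}\rceil\le\lceil9(1+4\kappa')\sqrt n\rceil,$$

which is the bound of [2] without its logarithmic factor.

**Theorem 2** *Assume (9) with $\Gamma=1+c_1$. Apply Algorithm 1 to Problem 1. The function $\varphi$ may change at every step, provided that it satisfies AET(1) with constant $c_1$ and that $\varphi(t^2)$ is convex on $[1,\infty)$. Then at least $cN\log R$ steps are needed to reach $xs\le2\omega$, where $c>0$ is an absolute constant.*

*Proof.* Every step is $\Gamma$-descending, and $\zeta$ is nonincreasing while it exceeds $1$. We claim that $v_j\le\zeta$ until $\zeta$ reaches $\Gamma$. This holds initially, and (6) shows that predictor steps preserve it. On a corrector step starting with $1\le v_j\le\zeta$, Lemma 1 gives

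$$v_j(\alpha)\le(1-\alpha)v_j+\alpha G(v_j)\le(1-\alpha)\zeta+\alpha G(\zeta)=\zeta(\alpha).$$

On a corrector step starting with $v_j<1$, we have $v_j(\alpha)\le\Gamma$. The claim follows. By (10), stages $1,\dots,S$ are regular, and Proposition 1 applies. □

The same obstruction appears when the target moves too quickly.

**Theorem 3** *There are absolute constants $c_0,c,C>0$ with the following properties.*

*(a) Let $R\ge2$ and $\theta=c_0/(\chi\sqrt P)$. On every $P_*(\kappa)$-WLCP, Algorithm 2 with full corrector steps and zero predictor lengths remains strictly feasible. It reaches $xs\le2\omega$ in $O(\chi\sqrt P\log R)$ iterations.*

*(b) Assume (9) with $\Gamma=6$, and let $C/\sqrt N\le\theta\le\frac12$. On Problem 1, Algorithm 2 needs at least $cN\log R$ iterations to reach $xs\le2\omega$, for every choice of step lengths.*

*Proof.* Let $\sigma^2\omega$ be the current target.

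(a) Put $\tilde v=v/\sigma$ and $E=\big(\sum_i\bar\omega_i(\tilde v_i^2-1)^2\big)^{1/2}$, which is initially zero. The map $G$ in (3) is smooth, with $G(1)=1$ and $G'(1)=0$. Lemma 3, applied with weight $\sigma^2\omega$, gives an absolute constant $C_0\ge1$ such that

$$\sum_i\bar\omega_i\big(|G(\tilde v_i)^2-1|+z_i\big)\le C_0\chi E^2\qquad\text{if }E\le\tfrac12.$$

If $E\le E_0:=1/(4C_0\chi)$, a full step is therefore feasible and leaves $E\le E_0/4$.

Take $c_0=1/(32C_0)$. The target update multiplies $\tilde v^2$ by a number in $[1,1+4\theta]$, after which $E\le E_0/2+4\theta\sqrt P\le E_0$. Hence $xs\le\frac54\sigma^2\omega$ at every iterate, and it suffices to reach $\mu_kR\le3/5$.

(b) We verify the hypotheses of Proposition 1. Every step is $3\sigma$-descending, so $v_j\le3\sqrt R$ at all times. In particular, stage 1 is regular. By (3) and (6), steps of both kinds satisfy

$$v_j(\alpha)\le\Big(1-\frac\alpha4\Big)v_j+2\alpha\sigma,\qquad\Big|\zeta(\alpha)-\Big(1-\frac\alpha4\Big)\zeta\Big|\le2\alpha\sigma,\qquad\zeta(\alpha)\ge\frac\zeta2. \tag{13}$$

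Let $\rho=\max_{1\le j\le n}v_j/\zeta\ge1$. On steps starting before $t_2$, we have $\zeta\ge\sqrt R/32$, so $\rho\le96$.

Let $2\le i\le S$, and suppose that stages $1,\dots,i-1$ are regular. By Lemma 8, a step starting at or after $t_i$ belongs to an iteration $k\ge(i-1)T/60$. For $C$ large enough,

$$\sqrt{\mu_k}\le\exp(-\theta k)\le2^{-40(i-1)}. \tag{14}$$

Since $\sigma\le1+\sqrt{\mu_kR}$, every step starting in $[t_i,t_{i+1})$ begins with $\sigma\le\epsilon_i\zeta$, where

$$\epsilon_i=\frac1{\zeta_{i+1}}+4^{i+1}2^{-40(i-1)}.$$

By (10), $\sum_{i=2}^S\epsilon_i\le1/200$. On such a step, (13) gives

$$\rho(\alpha)\le(1+8\alpha\epsilon_i)\rho,\qquad\zeta(\alpha)\le(1-\alpha/8)\zeta.$$

The second inequality shows that $\zeta\le\zeta_i$ throughout stage $i$, and that the lengths of the steps starting there sum to at most $8\log4+1<13$. Applying the first inequality in stages $2,\dots,i$, we obtain

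$$\rho\le96\exp(104/200)<256.$$

Thus stage $i$ is regular. By induction, stages $1,\dots,S$ are all regular.

Finally, a step meeting a stage $i>S/4$ starts at or after $t_{i-1}$. We have

$$40(i-2)>10S-80\ge4S+4>\log_2\sqrt R.$$

So (14) gives $\sigma\le2$, and the step is $6$-descending. Proposition 1 applies, and each iteration consists of two steps. □

For full steps, convexity can be dropped and every $R\ge4$ can be treated. Fix $\kappa$, $\omega$ and $R$. Call $\varphi$ *safe* if, for every $P_*(\kappa)$-WLCP with weight $\omega$ and every start with $x_0s_0=r\omega$, $1\le r\le R$, its full corrector steps toward $\omega$ are defined and strictly feasible until $xs\le2\omega$.

**Theorem 4** *Let $N\ge2^{42}$ and $R\ge4$, and assume $W(\lceil\frac12\log_2N\rceil)$. Let $\varphi$ be safe and satisfy AET(1). Then, even for $M=I$ and $q=0$, it takes at least*

$$c'N\log\big(1+\sqrt{R/N}\big)$$

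*full corrector steps to reach $xs\le2\omega$ from $x_0s_0=R\omega$. Here $c'>0$ depends only on $c_1$.*

*Proof.* See Appendix. □

Among safe functions with bounded $c_1$, Theorems 1 and 4 match for every $R\ge4$ when $\kappa$ is bounded. They match for every $\kappa$ allowed in Theorem 4 when $R\ge N^2$.

## 6 Conclusion

A suitable AET function solves a strictly feasible $P_*(\kappa)$-WLCP from $x_0s_0\ge\omega$ without a predictor, a line search or target updates. Under the assumptions of Theorem 2, the optimal cost of keeping the target fixed is $\Theta(N\log R)$. The corresponding lower bound also limits the update parameter for the directions of [2]. For bounded $\kappa$, Theorem 3 locates that limit up to a constant factor.

The constants in the lower bounds are not optimized, and these bounds say nothing about problems of the sizes tested in [2]. For large $\kappa$ and $R<N^2$, a gap remains between Theorems 1 and 4.

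## References

1. Allamigeon X, Benchimol P, Gaubert S, Joswig M. Log-barrier interior point methods are not strongly polynomial. SIAM J Appl Algebra Geom. 2018;2(1):140-178.
2. Chi XN, Yang YP, Chen J-S. A novel corrector-predictor interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems based on an AET function. Optimization. 2026. doi: 10.1080/02331934.2026.2642344
3. Darvay Z. New interior point algorithms in linear programming. Adv Model Optim. 2003;5(1):51-92.
4. Deza A, Nematollahi E, Terlaky T. How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. Math Program. 2008;113:1-14.
5. Illés T, Rigó PR, Török R. Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. J Optim Theory Appl. 2024;202:27-49.
6. Jansen B, Roos C, Terlaky T, Vial J-P. Primal-dual target-following algorithms for linear programming. Ann Oper Res. 1996;62:197-231.
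7. Kojima M, Megiddo N, Noma T, Yoshise A. A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Berlin: Springer; 1991.
8. Lee J, Yun S. Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763.
9. Ma H, Végh LA, Vladu A. Newton steps are faster for linear complementarity problems. arXiv:2611.07815.
10. Monteiro RDC, Adler I, Resende MGC. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math Oper Res. 1990;15(2):191-214.
11. Murty KG. Computational complexity of complementary pivot methods. Math Program Study. 1978;7:61-73.
12. Potra FA. Weighted complementarity problems-a new paradigm for computing equilibria. SIAM J Optim. 2012;22(4):1634-1654.
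13. Potra FA. Sufficient weighted complementarity problems. Comput Optim Appl. 2016;64:467-488.
14. Todd MJ, Ye Y. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann Oper Res. 1996;62:233-252.

## 7 Appendix

### 7.1 Important comments

**Remark 1.** Besides definition (2), the pseudocode of [2] contains the update $\omega(\mu_p)=(1-\frac12\theta\mu)\omega(\mu)$. The two do not agree. Since $\sum_k\theta\mu_k\le\frac12$, the multiplicative update keeps every target at or above $\frac34x_0s_0$, so its targets cannot approach $\omega$ when $x_0s_0=R\omega$ with $R>4/3$. Algorithm 2 therefore uses (2). None of our proofs relies on the analysis in [2].

**Remark 2.** Take (7) with $m=1$, $\zeta=b>1$ and $\beta_1=Hb$, so that $u_1=0$. A full corrector step toward $\omega$ gives $y_1=G(v_1)$ and $u_1=H(b-G(b))$. Strict feasibility thus requires

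$$H(b-G(b))<G(v_1). \tag{15}$$

Now let $n\ge2$, and suppose that full steps are feasible for all $P_*(\kappa)$-WLCPs and all starts with $\omega\le x_0s_0\le R\omega$. Taking $v_1=1$ and $H=\sqrt N/2$ gives $b-G(b)<2/\sqrt N$ for $1<b\le\sqrt R$. For $M=I$, $q=0$ and $x_0s_0=R\omega$, at least $(\sqrt R-\sqrt2)\sqrt N/2$ steps are then needed to reach $xs\le2\omega$. So the bound $O(\chi\sqrt{PR})$ for general starts has optimal order among such functions when $\kappa$ is bounded and $R\ge4$.

### 7.2 A Proof of Theorem 4

*Proof.* Let $T=2^\tau$ be as in Section 4.4, and put $\Gamma=1+c_1$. For $M=I$ and $q=0$, all components of $v$ follow the orbit of $\sqrt R$ under $G$. Safety and (15), with $H=T$ and $v_1=b$, give

$$G(b)>\frac b{1+1/T}\qquad(\sqrt2<b\le\sqrt R). \tag{16}$$

Hence at least $T\log\sqrt2$ steps are needed. This proves the theorem when $\sqrt R<12\Gamma$.

Now let $b\ge6\Gamma$ be a point of the orbit. Let $K$ be the number of steps meeting the interval in which the interpolated orbit falls from $b/2$ to $b/4$. We claim that

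$$K>\min\Big\{2^{-20}T^2,\ \frac{Tb}{256\Gamma}\Big\}. \tag{17}$$

Suppose that $K\le2^{-20}T^2$. Take (7) with $H=T$, $m=\tau-1$ and $\beta_j=2^{-j}Tb$ for $j<m$, and start from $v=be$. The system is triangular and the steps are full, so the choice of $\beta_m$ affects only coordinate $m$. The value $\zeta$ follows the orbit of $b$. All steps are $\Gamma$-descending, so every $v_j$ stays at most $b$.

The interval in which $\zeta$ falls from $b/2$ to $b/4$ is a $1$-passage. Since $\beta_{m-1}=4b$, Lemma 6 shows that it contains $T/16$ $(m-1)$-passages. On each of them, $y_{m-1}$ is at most $b$ at one end and at least $2b$ at the other.

By Lemma 5, one of the last $T/64$ passages has at most $256K/T$ pieces. It therefore contains a subinterval $I_0$ of a single step on which $y_{m-1}$ stays in $[b,2b]$ and changes by at least $bT/(256K)$. Choose $\beta_m$ to be the value of $y_{m-1}$ at the beginning of $I_0$.

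Each of the first $T/32$ passages now contains a passage of index $m$ and amplitude $b/2$. Lemma 7 with $\ell=1$ shows that, from the end of these passages onward,

$$v_m\le V:=\max\{\Gamma,b/(2T)\}.$$

At least three passages separate them from $I_0$. Hence this bound holds at the beginning of the step containing $I_0$.

On that step, $u_m$ is affine and vanishes at the beginning of $I_0$. By the symmetry between $\hat x_m$ and $\hat s_m$, we may assume that it is decreasing. Then $\hat s_m\le v_m$ at the beginning of the step. From (5) and $\hat x_m(\alpha)>0$, we obtain on $I_0$

$$|u_m(\alpha)|<\frac{\hat s_m(\alpha)}2<\frac{\hat s_m}{v_m}\big((1-\alpha)v_m+\alpha G(v_m)\big)\le V.$$

Thus $bT/(256K)<V$. The assumption on $K$ gives $bT/(256K)>b/(2T)$, so $K>Tb/(256\Gamma)$. This proves (17).

For each integer $l\ge0$ with $8^{-l}\sqrt R\ge12\Gamma$, apply (17) to the first orbit point $b\le8^{-l}\sqrt R$. By (16), $b\ge\frac128^{-l}\sqrt R$. The resulting intervals $[b/4,b/2]$ are disjoint, and each step meets at most two of them.

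Up to factors depending only on $\Gamma$, the term $l=0$ contributes $\min\{N,\sqrt{NR}\}$ steps, and every $l$ with $8^{-l}\sqrt R\ge12\Gamma\sqrt N$ contributes $N$ steps. There are at least $\log_8\big(\sqrt{R/N}/(12\Gamma)\big)$ indices of the latter kind. Together, these estimates give $c'N\log(1+\sqrt{R/N})$ steps. □
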